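# STRONG SOLUTIONS OF PARABOLIC CONTROL PROBLEMS WHEN TWO WELLS OF THE HAMILTONIAN TOUCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a semilinear heat equation with box constraints on the control and no state constraints, at an extremal whose Hamiltonian has a second global minimizer at some points. We assume that the two wells are nondegenerate and give different velocities, and that the difference of their levels is a nonnegative $C^2$ function whose zero set is a compact subset of the open space-time cylinder. We prove that strong local optimality requires a pointwise inequality at every such zero, even an isolated one. Its strict form, together with positivity of a second variation extended to measures, characterizes strong quadratic growth in the energy norm of the state. The inequality involves an explicit threshold, which is positive exactly when the spatial Hessian of the difference of levels has rank at least three. The threshold comes from a geometric result that we also prove: in dimension at least three, ellipsoids maximize the Newtonian energy among densities between zero and one with a given matrix of second moments.

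**Key words.** optimal control, semilinear parabolic equations, strong solutions, Weierstrass condition, Newtonian energy, ellipsoids

**AMS subject classifications.** 49K20, 35K58, 31B15

## 1. Introduction

Local optimality has several meanings in the control of nonlinear parabolic equations. A control $\bar u$ is a *weak* local solution if it is optimal among uniformly close controls. It is a *strong* local solution if it is optimal among all controls whose states are uniformly close to its own. For semilinear equations with bounds on the control, Bayen and Silva [4, Theorem 3.5], following the elliptic theory of [3], characterized the strong solutions at which the cost grows like $\|u-\bar u\|_2^2$. The second variation must be coercive on the critical cone, and the Hamiltonian must grow quadratically away from $\bar u(t,x)$, uniformly in $(t,x)$. Their proof rests on a decomposition of the cost (see [5] for ordinary differential equations), in which large variations on small sets act only through the Hamiltonian.

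We ask what happens at the edge of the second condition. Suppose that the Hamiltonian has a second well, which descends as the data vary until it touches the level of the first, perhaps at a single point $(t_0,x_0)$. *Is $\bar u$ still a strong solution?* Neither Pontryagin's principle nor the classical second variation can tell.

Scaling shows what has to be computed. Switch the control to the second well on a needle of width $r$ and duration $r^2$. The price paid through the Hamiltonian is of order $r^{d+4}$, where $d$ is the space dimension. The needle also displaces the state by an amount of order $r^2$, and the effect of this displacement on the needle itself is again of order $r^{d+4}$. The answer therefore depends on the best *shape* of a needle.

We solve this shape problem. Let $\sigma\ge0$ be the difference of the levels of the wells, and set $A=\frac12D_x^2\sigma$. Let $\kappa$ be the product of the jumps, from one well to the other, of the nonlinearity $\varphi$ and of the derivative $H_y$ of the Hamiltonian. Assume that the wells are nondegenerate and have different values of $\varphi$, and that $\sigma$ is $C^2$ and vanishes only on a compact subset of the open cylinder. Then a strong solution satisfies

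$$\kappa\le\kappa^*(A):=\inf_{M>0}\ \frac{\operatorname{tr}(AM)}{\int_0^\infty\det(\mathrm{Id}+sM^{-1})^{-1/2}\,ds}\qquad\text{wherever }\sigma=0. \tag{1.1}$$

The infimum is over positive definite $d\times d$ matrices. Under the same assumptions, the strict inequality and positivity of an extended second variation are together necessary and sufficient for strong quadratic growth in the energy norm of the state (Theorem 3.4). No regularity of the set $\{\sigma=0\}$ is required. For $d\le2$ the threshold is zero, so one touching point with $\kappa>0$ destroys strong optimality. For $d\ge3$ a positive $\kappa$ can be tolerated, up to $d(d-2)/2$ when $A=\mathrm{Id}$.

Other failures of uniform growth of the Hamiltonian have been studied before. For extremals of ordinary differential equations with switchings, see [17, 1]. For partial differential equations without control cost, sufficient conditions giving growth in the state are due to Casas [7] and Casas and Mateos [8]. The use of measures as critical directions comes from [9, 10, 19]. The explicit no-gap conditions of [10, 19] concern transversal switching, with a second derivative that is continuous on measures. Here the contact is tangential and the self-interaction of a needle is unbounded on measures.

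In the interior of $\{\sigma=0\}$, condition (1.1) reduces to $\kappa\le0$. Sign conditions on singular regions, obtained from oscillating perturbations, appear in [15, 16]. A related competition underlies the unstable free boundary problems of [12]. To our knowledge, neither the threshold (1.1) nor the corresponding sufficient condition has appeared before.

Section 2 collects facts on heat potentials. Section 3 states the problem, the main results and some open cases. Section 4 contains an expansion of the cost that retains the self-interaction of needles. The main results are proved in section 5.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded smooth domain. Set $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. Points of space-time are written $X=(t,x)$ and $Y=(s,x')$. The symbol $\nabla$ denotes the spatial gradient and $\|\cdot\|_p$ the norm of $L^p(Q)$.

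Let $G$ be the heat kernel, equal to zero for $t\le0$. The *energy* of a compactly supported signed measure $\mu$ is

$$I(\mu):=\int_{\mathbb R^{1+d}}|\nabla G*\mu|^2\in[0,\infty].$$

For bounded, compactly supported functions $g,h,m$, the energy identity for the heat equation gives

$$\int(\nabla G*g)\cdot(\nabla G*h)=\tfrac12\iint G(X-Y)\,[g(X)h(Y)+h(X)g(Y)]\,dX\,dY, \tag{2.1}$$

$$I(g)\le I(m)\quad\text{and}\quad\sup_t\|(G*m)(t)\|^2_{L^2(\mathbb R^d)}\le2I(m)\qquad\text{if }|g|\le m. \tag{2.2}$$

Fix $c\in L^\infty(Q)$. Let $\Gamma$ be the Green function of $\partial_t-\Delta+c$ with zero initial and boundary values, and set

$$S\mu(X)=\int\Gamma(X,Y)\,d\mu(Y),\qquad S^*\mu(Y)=\int\Gamma(X,Y)\,d\mu(X).$$

The function $\Gamma$ is continuous off the diagonal [2, 13]. By comparison, it lies between $e^{-C(t-s)}G_\Omega$ and $e^{C(t-s)}G_\Omega$, where $G_\Omega\le G$ is the Dirichlet heat kernel.

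Fix also a compact set $V\subset Q$. We call a kernel $R$ on $V\times V$ *negligible* if it is continuous off the diagonal and, for every $\eta>0$,

$$|R(X,Y)|\le\eta\,G(X-Y)+C_\eta .$$

If $\omega$ is continuous and vanishes on the diagonal, then $\omega(X,Y)G(X-Y)$ is negligible. So is $\Gamma-G$, because $G-G_\Omega$ is bounded on $V\times V$ by the maximum principle.

A *density* is a bounded nonnegative function vanishing outside $V$. We say that densities $m_n$ converge *weakly* to a measure $\mu$ if they converge weak-$*$ as measures and $\sup_nI(m_n)<\infty$. By (2.2), in that case $\nabla G*(wm_n)\rightharpoonup\nabla G*(w\mu)$ in $L^2$ for every $w\in C(V)$. The convergence is *strong* if, in addition, $\nabla G*m_n\to\nabla G*\mu$ in $L^2$.

**Lemma 2.1.** *Let $m,m_n,m_n'$ be densities and let $w\in C(V)$.*

(i) *For every cylinder $Q_r=(t-r^2,t+r^2)\times B(x,r)$, we have $\int_{Q_r}m\le Cr^{d/2}I(m)^{1/2}$. In particular, $\int m\le CI(m)^{1/2}$.*

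(ii) *If $|g|\le m+|v|$ with $v\in L^2(Q)$, then*
$$\|Sg\|_{2+4/d}+\|S^*g\|_{2+4/d}+\|\nabla Sg\|_2+\|Sg(T)\|_{L^2(\Omega)}\le C\big(I(m)^{1/2}+\|v\|_2\big).$$
*The constant is uniform for $c$ in bounded subsets of $L^\infty(Q)$.*

(iii) *If $m_n\to\mu$ weakly, then $S(wm_n)\to S(w\mu)$ and $S^*(wm_n)\to S^*(w\mu)$ in $L^2(Q)$. Also, $S(wm_n)(T)\to S(w\mu)(T)$ in $L^2(\Omega)$.*

(iv) *If $m_n\to\mu$ and $m_n'\to\mu'$ weakly and $R$ is negligible, then $\iint R\,m_n(X)m_n'(Y)\to\iint R\,d\mu\,d\mu'$.*

(v) *If $m_n\to\mu$ strongly, then $I(wm_n)\to I(w\mu)$.*

*Proof.* (i) Let $z=G*m$ and let $\zeta$ be a parabolically rescaled cutoff equal to one on $Q_r$. Then $\int m\zeta=\int(\nabla z\cdot\nabla\zeta-z\,\partial_t\zeta)$. Both $\|\nabla\zeta\|_{L^2}$ and $\int\|\partial_t\zeta(t)\|_{L^2}\,dt$ are $O(r^{d/2})$, so (2.2) gives the claim.

(ii) By linearity and the standard $L^2$ estimate we may take $v=0$. Then $\int|g\,Sg|\le CI(m)$. The energy inequality and Gronwall's lemma bound $Sg$ in $L^\infty(0,T;L^2)\cap L^2(0,T;H_0^1)$, which embeds in $L^{2+4/d}(Q)$. The same argument applies to $S^*$.

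(iii) The map $Y\mapsto\Gamma(\cdot,Y)$ is continuous from $V$ to $L^1(Q)$, and $Y\mapsto\Gamma((T,\cdot),Y)$ is continuous from $V$ to $L^2(\Omega)$. Their integrals against $wm_n$ therefore converge in norm. Interpolation with (ii) gives convergence in $L^2(Q)$. The operator $S^*$ is treated in the same way.

(iv) Split $R$, by a continuous cutoff, into a continuous kernel and a kernel supported in $\{|X-Y|<\delta\}$. The first part passes to the limit. By (i), the second contributes at most $C\eta+C_\eta\delta^{d/4}$. This bound also holds for the limit measures, by lower semicontinuity. Let $\delta\to0$ and then $\eta\to0$.

(v) For $g=m_n-m_j$, formula (2.1) gives

$$I(wg)=\int(\nabla G*(w^2g))\cdot(\nabla G*g)-\tfrac12\iint(w(X)-w(Y))^2G(X-Y)g(X)g(Y).$$

As $n,j\to\infty$, the first term tends to zero by strong convergence and (2.2), and the second by (iv). Thus $\nabla G*(wm_n)$ is a Cauchy sequence in $L^2$. ∎

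## 3. The control problem and the main results

Given $u\in L^\infty(Q)$, let $y[u]$ solve

$$\partial_ty-\Delta y+\varphi(X,y,u)=0\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0 .$$

Let $a,b\in L^\infty(Q)$ satisfy $\operatorname{ess\,inf}(b-a)>0$, and set $\mathcal K=\{u:a\le u\le b\}$. We consider the problem

$$\inf_{u\in\mathcal K}\ J(u):=\int_Q\ell(X,y[u],u)\,dX+\int_\Omega\Phi(x,y[u](T,x))\,dx. \tag{CP}$$

**(H1)** The function $y_0\in C(\overline\Omega)$ vanishes on $\partial\Omega$. The functions $\varphi,\ell,\Phi$ are measurable, and $C^2$ in $(y,u)$. On bounded sets of $(y,u)$, they and their derivatives up to order two are bounded and Lipschitz, uniformly in $X$. Moreover, $y\varphi(X,y,u)\ge-C(1+y^2)$ for bounded $u$.

Under (H1) the states belong to $L^2(0,T;H_0^1(\Omega))\cap C(\overline Q)$ and are uniformly bounded on $\mathcal K$. Convergence in $L^1$ of controls in $\mathcal K$ implies uniform convergence of their states.

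Fix $\bar u\in\mathcal K$ and set $\bar y=y[\bar u]$. Let $H=\ell-p\varphi$, and let $\bar p\in L^\infty(Q)$ solve

$$-\partial_tp-\Delta p=H_y(X,\bar y,p,\bar u),\qquad p=0\ \text{ on }\Sigma,\qquad p(T)=\Phi_y(\cdot,\bar y(T)).$$

A bar denotes evaluation along $(\bar y,\bar p,\bar u)$. From now on, $S$ corresponds to $c=\bar\varphi_y$. Define

$$\begin{aligned}E(X,u)&=H(X,\bar y,\bar p,u)-\bar H,\\ f(X,u)&=\bar\varphi-\varphi(X,\bar y,u),\\ k(X,u)&=H_y(X,\bar y,\bar p,u)-\bar H_y .\end{aligned}$$

Pontryagin's condition reads $E\ge0$, and the condition used in [4] is $E\ge\alpha|u-\bar u|^2$. We allow a second well.

**(H2)** There are $\alpha>0$, a compact set $V\subset Q$ and a measurable $\hat u$ on $V$, with $a\le\hat u\le b$, such that $\sigma:=E(\cdot,\hat u)$, $\hat f:=f(\cdot,\hat u)$ and $\hat k:=k(\cdot,\hat u)$ have the following properties.

(i) For almost all $X$ and all $u\in[a(X),b(X)]$,
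$$E(X,u)\ge\begin{cases}\alpha|u-\bar u|^2,&X\notin V,\\ \min\{\alpha|u-\bar u|^2,\ \sigma+\alpha|u-\hat u|^2\},&X\in V.\end{cases}$$

(ii) The functions $\hat f$ and $\hat k$ are continuous on $V$, and $\sigma\ge0$ is the restriction of a $C^2$ function. The *tie set* $Z:=\{X\in V:\sigma(X)=0\}$ lies in the interior of $V$, and $\hat f\ne0$ on $Z$.

After decreasing $\alpha$, one may replace $V$ by any smaller compact neighborhood of $Z$. We therefore assume that $\hat f\neq0$ on $V$. Assumption (H2) implies that, almost everywhere,

$$\bar H_u\,(u-\bar u)\ge0\ \text{ for }u\in[a,b],\qquad\bar H_{uu}\ge2\alpha\ \text{ on }\{\bar H_u=0\}. \tag{3.1}$$

On $V$ we set

$$\kappa:=-\hat f\,\hat k,\qquad A:=\tfrac12D_x^2\sigma .$$

The matrix $A$ is positive semidefinite on $Z$.

If $Z\ne\emptyset$, strong growth of order $\|u-\bar u\|_2^2$ is impossible, by [4, Theorem 3.5]. We study instead the inequality

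$$J(u)\ge J(\bar u)+\gamma\,\|\nabla(y[u]-\bar y)\|_2^2 . \tag{3.2}$$

The control $\bar u$ is a *strong local solution* if (3.2) holds with $\gamma=0$ for all $u\in\mathcal K$ with $\|y[u]-\bar y\|_\infty$ small. It is an *$L^1$-local solution* if the same holds for $\|u-\bar u\|_1$ small. The first property implies the second.

### 3.1. The threshold

For $\theta:\mathbb R^d\to[0,1]$ and a positive definite matrix $M$, set

$$\mathcal N(\theta):=\int_0^\infty\langle\theta,e^{s\Delta}\theta\rangle\,ds,\qquad F(M):=\int_0^\infty\det(\mathrm{Id}+sM^{-1})^{-1/2}\,ds .$$

For $d\ge3$, $\mathcal N$ is the Newtonian energy, with kernel $|x|^{2-d}/((d-2)|\mathbb S^{d-1}|)$. For $d\le2$ and $\theta\ne0$, both quantities are infinite.

**Theorem 3.1.** *Let $d\ge3$. Let $\theta:\mathbb R^d\to[0,1]$ be measurable, compactly supported and nonzero, and set $M=\int\theta(x)\,xx^\top dx$. Then*
$$\mathcal N(\theta)\le F(M).$$
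*Equality holds if and only if $\theta$ is, almost everywhere, the indicator function of an ellipsoid centered at the origin.*

At fixed volume, the maximizers of $\mathcal N$ are balls, by Riesz's rearrangement inequality (see [6]). Ellipsoids are known to *minimize* repulsive Coulomb energies under quadratic confinement, which is a convex problem (see [14]). We have not found Theorem 3.1 in the literature.

For $A\ge0$ we define, as in (1.1), $\kappa^*(A)=\inf_{M>0}\operatorname{tr}(AM)/F(M)$. For $d\ge3$, Theorem 3.1 shows that this is the best constant in

$$\kappa^*(A)\,\mathcal N(\theta)\le\int\theta(x)\,x\cdot Ax\,dx,\qquad0\le\theta\le1 . \tag{3.3}$$

**Proposition 3.2.** *We have $\kappa^*(A)>0$ if and only if $\operatorname{rank}A\ge3$. If $A$ is an orthogonal projection of rank $n\ge2$, then $\kappa^*(A)=n(n-2)/2$.*

Balls alone would give the constant $(d-2)\operatorname{tr}A/2$ for $d\geq 3$, which is positive even when $A$ has rank one. The anisotropy of the needles is therefore essential.

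### 3.2. Optimality conditions

The usual critical cone is

$$C_{\mathcal K}(\bar u)=\{v\in L^2(Q):\ v\ge0\text{ on }\{\bar u=a\},\ \ v\le0\text{ on }\{\bar u=b\},\ \ \bar H_uv=0\}.$$

Transfers to the second well are described by the cone

$$\mathcal M:=\{\mu:\ \mu\text{ is a finite nonnegative measure on }Z,\ I(\mu)<\infty\}.$$

The *self-interaction* of a density $m$ is

$$\mathcal W(m):=\int\hat k\,m\,S(\hat fm).$$

For $\mu\in\mathcal M$, let $\mu_r=\mu*\rho_r$, where $\rho_r$ is a standard mollifier of Euclidean radius $r$ in $\mathbb R^{1+d}$. Then $I(\mu_r)\le I(\mu)$ and $\mu_r\to\mu$ strongly. We set $\mathcal W(\mu):=\lim_{r\to0}\mathcal W(\mu_r)$; the limit exists by Lemma 4.1.

With $\xi:=S(\hat f\mu-\bar\varphi_uv)$, define

$$\mathcal R(v,\mu):=\int_Q\Big[\bar H_{yu}v\xi-\bar\varphi_uv\,S^*(\hat k\mu)+\tfrac12\bar H_{yy}\xi^2\Big]+\tfrac12\int_\Omega\bar\Phi_{yy}\,\xi(T)^2,$$

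$$\mathcal Q(v,\mu):=\int_Q\bar H_{uu}v^2+2\mathcal W(\mu)+2\mathcal R(v,\mu).$$

If $\mu$ is a function in $L^2(Q)$, this simplifies to

$$\mathcal Q(v,\mu)=\int_Q\big[\bar H_{uu}v^2+2\bar H_{yu}v\xi+\bar H_{yy}\xi^2\big]+\int_\Omega\bar\Phi_{yy}\,\xi(T)^2+2\int\hat k\,\xi\,d\mu . \tag{3.4}$$

In particular, $\mathcal Q(v,0)$ is the classical second variation.

**Theorem 3.3.** *Assume* (H1)–(H2). *If $\bar u$ is an $L^1$-local solution, then $\kappa\le\kappa^*(A)$ at every point of $Z$, and $\mathcal Q\ge0$ on $C_{\mathcal K}(\bar u)\times\mathcal M$.*

Our main result states that the strict forms of these conditions characterize growth.

**Theorem 3.4.** *Under* (H1)–(H2), *the following are equivalent.*

(i) *For some $\gamma,\varepsilon>0$, inequality (3.2) holds for all $u\in\mathcal K$ with $\|y[u]-\bar y\|_\infty<\varepsilon$.*

(ii) *For some $\gamma,\varepsilon>0$, inequality (3.2) holds for all $u\in\mathcal K$ with $\|u-\bar u\|_1<\varepsilon$.*

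(iii) *We have $\kappa<\kappa^*(A)$ at every point of $Z$, and $\mathcal Q(v,\mu)>0$ for every nonzero $(v,\mu)\in C_{\mathcal K}(\bar u)\times\mathcal M$.*

On a thin tie set the measures disappear, and only the pointwise condition remains to be checked.

**Corollary 3.5.** *Assume* (H1)–(H2), *and that $Z$ is finite or $\operatorname{rank}A\ge3$ on $Z$. Suppose that, for some $c_0>0$, we have $J(u)\ge J(\bar u)+c_0\|u-\bar u\|_2^2$ for all $u\in\mathcal K$ uniformly close to $\bar u$.*

(i) *If $\kappa<\kappa^*(A)$ on $Z$, then $\bar u$ is a strong local solution.*

(ii) *If $\kappa>\kappa^*(A)$ at some point of $Z$, then $\bar u$ is not even an $L^1$-local solution.*

The results also apply to control-affine problems, including bilinear ones, whose switching function touches zero without changing sign.

**Corollary 3.6.** *Assume* (H1), *that $\varphi$ and $\ell$ are affine in $u$, and that $\bar u\in\{a,b\}$ almost everywhere. Set $\hat u=a+b-\bar u$. Suppose that* (H2)(ii) *holds on a compact set $V\subset Q$ and that $E(\cdot,\hat u)\ge\alpha>0$ outside $V$. Then Theorems 3.3 and 3.4 hold with $C_{\mathcal K}(\bar u)$ replaced by $\{0\}$.*

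**Example 3.7.** Let $d\ge2$, $X_0\in Q$ and $\kappa_0\in\mathbb R$. Consider

$$\inf_{0\le u\le1}\int_Q\big[u(1-u)+(|X-X_0|^2-\kappa_0y)\,u\big]\,dX,\qquad\partial_ty-\Delta y=u,$$

with zero initial and boundary values. For $\bar u=0$ we have $\bar y=\bar p=0$ and $\bar H_u\ge1$. Thus $\bar u$ is a weak local solution with quadratic growth for every $\kappa_0$. Neither the function $E$ nor the critical cone $\{0\}$ depends on $\kappa_0$.

Assumption (H2) holds with $\hat u=1$, as verified in the proof of Corollary 3.6. Here $Z=\{X_0\}$, $A=\mathrm{Id}$ and $\kappa=\kappa_0$. Hence $\bar u$ is a strong local solution if $\kappa_0<d(d-2)/2$, and it is not one if $\kappa_0>d(d-2)/2$.

### 3.3. Remarks and open cases

If $\kappa=\kappa^*(A)$ at a point of $Z$, Theorem 3.4 excludes (3.2) with $\gamma>0$, but it does not decide local optimality. This occurs, for instance, when $H_y$ does not depend on $u$ and $\operatorname{rank}A\le2$.

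We do not treat ties on $\partial Q$. At the final time, $\partial_t\sigma$ need not vanish, and the shape problem is different. Transversal switching between wells, three or more tied wells, and state constraints are also outside our assumptions.

## 4. An expansion of the cost with self-interacting needles

Assumptions (H1)–(H2) are in force throughout this section. We first isolate the leading part of $\mathcal W$.

**Lemma 4.1.** *Let $\beta,w\in C(V)$ satisfy $w^2-\beta^2=\kappa$. There is a negligible kernel $R$ such that*
$$\mathcal W(\mu)=I(\beta\mu)-I(w\mu)+\iint R\,d\mu\,d\mu \tag{4.1}$$
*whenever $\mu$ is a density or belongs to $\mathcal M$. If $m_n\to\mu\in\mathcal M$ strongly, then $\mathcal W(m_n)\to\mathcal W(\mu)$.*

*Proof.* Set
$$R(X,Y)=\hat k(X)\Gamma(X,Y)\hat f(Y)-[\beta(X)\beta(Y)-w(X)w(Y)]\,G(X-Y).$$
This kernel is negligible, because $\Gamma-G$ is negligible and $\hat k\hat f=\beta^2-w^2$. For densities, (4.1) follows from (2.1). By Lemma 2.1(iv)–(v), its right-hand side passes to the limit under strong convergence. Since one may always take $w=\sqrt{\kappa^+}$ and $\beta=\sqrt{\kappa^-}$, this proves that $\mathcal W(\mu)$ exists, and also the remaining assertions. ∎

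Next, every element of $\mathcal M$ can be realized by needles whose price in the Hamiltonian is of lower order.

**Lemma 4.2.** *For every $\mu\in\mathcal M$ there are positive numbers $\tau_n\to0$ and measurable sets $B_n\subset V$ such that $\mathbf 1_{B_n}/\tau_n\to\mu$ strongly and $\int_{B_n}\sigma=o(\tau_n^2)$.*

*Proof.* Let $z=G*\mu$. Applying (2.2) to $\mu_r$ shows that $z\in L^2_{\rm loc}$. We have
$$\mu_r=z*\partial_t\rho_r-\sum_i\partial_iz*\partial_i\rho_r .$$
The kernels $r\partial_t\rho_r$ and $r\partial_i\rho_r$ have mean zero, bounded $L^1$ norms and shrinking supports. Hence $r\|\mu_r\|_2\to0$.

Set $\tau=r/(1+\|\mu_r\|_2)$, so that $r^2/\tau\to0$ and $\tau\|\mu_r\|_2^2\to0$. For $\theta_r=\min\{\tau\mu_r,1\}$ we obtain
$$\int|\mu_r-\theta_r/\tau|\le\tau\|\mu_r\|_2^2\to0,\qquad I(\theta_r/\tau)\le I(\mu_r)\le I(\mu).$$
Thus $\theta_r/\tau\to\mu$ strongly. Since $\sigma\le C\operatorname{dist}(\cdot,Z)^2$, we also have $\int\sigma\theta_r\le C\tau r^2=o(\tau^2)$.

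For fixed $r$, the function $\theta_r$ is a weak-$*$ limit in $L^\infty(V)$ of indicator functions $\mathbf 1_B$. Along such a sequence $I(\mathbf 1_B-\theta_r)\to0$, because convolution with $G$ is compact on $L^2(V)$. A diagonal choice completes the proof. ∎

The following result refines [4, Theorem 4.3] for problem (CP). The remainder is measured by the energy of the needle instead of its volume.

**Theorem 4.3.** *Let $u_n\in\mathcal K$, let $B_n\subset V$ be measurable, and set*
$$v_n=u_n-\bar u\ \text{ outside }B_n,\qquad v_n=u_n-\hat u\ \text{ on }B_n .$$
*Suppose that $0<\tau_n\to0$, that $v_n/\tau_n\rightharpoonup v$ in $L^2(Q)$, and that $m_n:=\mathbf 1_{B_n}/\tau_n\to\mu$ weakly. Then*
$$J(u_n)-J(\bar u)=\int_QE(X,u_n)+\tau_n^2\big[\mathcal W(m_n)+\mathcal R(v,\mu)\big]+o(\tau_n^2). \tag{4.2}$$
*Moreover, $\delta y_n:=y[u_n]-\bar y$ and $z_n:=Sf(\cdot,u_n)$ satisfy*
$$\|\nabla(\delta y_n-z_n)\|_2=o(\tau_n),\qquad\delta y_n/\tau_n\rightharpoonup\xi\ \text{ in }L^2(0,T;H_0^1(\Omega)). \tag{4.3}$$

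*Proof. Step 1: the state.* By Lemma 2.1(i), $|B_n|=O(\tau_n)$. Hence $u_n\to\bar u$ in $L^1$ and $\delta y_n\to0$ uniformly. We have
$$\begin{gathered}\partial_t\delta y_n-\Delta\delta y_n+(\bar\varphi_y+c_n)\delta y_n=f(\cdot,u_n),\\ |f(\cdot,u_n)|+|k(\cdot,u_n)|\le C(\mathbf 1_{B_n}+|v_n|),\end{gathered} \tag{4.4}$$
where $c_n=\int_0^1\varphi_y(X,\bar y+s\delta y_n,u_n)\,ds-\bar\varphi_y$. The functions $c_n$ are uniformly bounded and tend to zero in measure.

By Lemma 2.1(ii), $\|\delta y_n\|_{2+4/d}+\|\nabla\delta y_n\|_2=O(\tau_n)$. Hölder's inequality gives $\|c_n\delta y_n\|_2=o(\tau_n)$. Therefore
$$\delta y_n-z_n=-S(c_n\delta y_n)=o(\tau_n)\quad\text{in }L^2(0,T;H_0^1)\cap C([0,T];L^2).$$

Write
$$f(\cdot,u_n)=\tau_n(\hat fm_n+f_n),\qquad k(\cdot,u_n)=\tau_n(\hat km_n+k_n).$$
Then $|f_n|+|k_n|\le C|v_n|/\tau_n$. Taylor's formula outside $B_n$ and the convergence $|B_n|\to0$ give $f_n\rightharpoonup-\bar\varphi_uv$ and $k_n\rightharpoonup\bar H_{yu}v$ in $L^2$. The map $g\mapsto(Sg,Sg(T))$ is compact from $L^2(Q)$ to $L^2(Q)\times L^2(\Omega)$. Together with Lemma 2.1(iii), this shows that $z_n/\tau_n\to\xi$ in $L^2(Q)$ and $z_n(T)/\tau_n\to\xi(T)$ in $L^2(\Omega)$. In particular, (4.3) holds.

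*Step 2: the cost.* Testing the adjoint equation with $\delta y_n$ gives the exact identity
$$\begin{aligned}J(u_n)-J(\bar u)={}&\int_Q\big[H(X,\bar y+\delta y_n,\bar p,u_n)-\bar H-\bar H_y\delta y_n\big]\\&+\int_\Omega\big[\Phi(x,\bar y(T)+\delta y_n(T))-\bar\Phi-\bar\Phi_y\delta y_n(T)\big].\end{aligned} \tag{4.5}$$
The first integrand equals
$$E(X,u_n)+k(X,u_n)\delta y_n+\tfrac12(\bar H_{yy}+c_n')\,\delta y_n^2,$$
where $c_n'$ is uniformly bounded and tends to zero in measure. By Step 1, the last term and the terminal integral, divided by $\tau_n^2$, contribute in the limit the two terms of $\mathcal R$ that are quadratic in $\xi$.

For the middle term, Lemma 2.1(ii) gives
$$\int k(\cdot,u_n)(\delta y_n-z_n)=-\int c_n\delta y_n\,S^*k(\cdot,u_n)=o(\tau_n^2).$$
Finally,
$$\tau_n^{-2}\int k(\cdot,u_n)z_n=\mathcal W(m_n)+\int f_n\,S^*(\hat km_n)+\int k_n\,\frac{z_n}{\tau_n}.$$
Each of the last two integrals pairs a weakly and a strongly convergent sequence in $L^2$. Their limits are the remaining terms of $\mathcal R$. ∎

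## 5. Proofs of the main results

### 5.1. The inequality for ellipsoids

*Proof of Theorem 3.1. Step 1: the energy of an ellipsoid.* In its principal axes, a centered ellipsoid $\mathcal E$ with semiaxes $a_i$ has moment matrix $|\mathcal E|\operatorname{diag}(a_i^2)/(d+2)$. Hence every $M>0$ is the moment matrix of a unique centered ellipsoid $\mathcal E_M$, which is a sublevel set of
$$q(x):=x\cdot M^{-1}x .$$

Set $P(s)=\prod_i(1+s/a_i^2)^{1/2}$. By Dirichlet's classical formula (see [11]), the Newtonian potential of $\mathcal E$ at an interior point $x$ is
$$\frac14\int_0^\infty\Big(1-\sum_i\frac{x_i^2}{a_i^2+s}\Big)\frac{ds}{P(s)} .$$
Integrate this over $\mathcal E=\mathcal E_M$. Since $\sum_ia_i^2/(a_i^2+s)=d-2sP'/P$ and $\int_0^\infty sP'/P^2=\int_0^\infty1/P$, we obtain
$$\mathcal N(\mathbf 1_{\mathcal E_M})=\frac{|\mathcal E_M|}{d+2}\int_0^\infty\frac{ds}{P(s)}=F(M). \tag{5.1}$$

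*Step 2: reduction to planes.* Let $d\Pi$ be the invariant probability measure on the two-dimensional subspaces of $\mathbb R^d$. Polar coordinates give
$$\int\!\!\int_\Pi g(h)\,dh\,d\Pi=\frac{2\pi}{|\mathbb S^{d-1}|}\int_{\mathbb R^d}g(x)|x|^{2-d}\,dx,$$
which is a case of the Blaschke–Petkantschin formula [18]. Applying it to $g(h)=\int\theta(x)\theta(x+h)\,dx$ yields
$$\mathcal N(\theta)=\frac1{2\pi(d-2)}\int\!\!\int_{\Pi^\perp}\Big(\int_{x'+\Pi}\theta\Big)^2dx'\,d\Pi . \tag{5.2}$$

*Step 3: the planar inequality.* Among functions on $\mathbb R^2$ with values in $[0,1]$ and given integral, the indicator function of a centered disc is the unique minimizer of $\int\theta|x|^2$. This means that $(\int\theta)^2\le2\pi\int\theta|x|^2$.

Let $p_\Pi$ be the projection onto $\Pi$ that is orthogonal for $q$. Let $D_\Pi$ be the determinant of $q|_\Pi$ in a Euclidean orthonormal basis. An affine change of variables in $x'+\Pi$ gives
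$$\Big(\int_{x'+\Pi}\theta\Big)^2\le2\pi D_\Pi^{-1/2}\int_{x'+\Pi}\theta(x)\,q(p_\Pi x). \tag{5.3}$$
Equality holds exactly when, on this plane, $\theta$ is the indicator function of a possibly empty sublevel set of $q\circ p_\Pi$.

If $e_1,e_2$ is a $q$-orthonormal basis of $\Pi$, then $q(p_\Pi x)=\sum_i(e_i\cdot M^{-1}x)^2$. By the definition of $M$, it follows that $\int_{\mathbb R^d}\theta\,q(p_\Pi x)\,dx=2$. Inserting (5.3) into (5.2), we get
$$\mathcal N(\theta)\le\frac2{d-2}\int D_\Pi^{-1/2}\,d\Pi . \tag{5.4}$$

The right-hand side depends only on $M$. Moreover, $q(x)=q(p_\Pi x)+q(x-p_\Pi x)$, and the last term is constant on $x'+\Pi$. Thus $\mathbf 1_{\mathcal E_M}$ gives equality in (5.3) on every plane. By (5.1), the right-hand side of (5.4) is $F(M)$.

*Step 4: equality.* Suppose that $\mathcal N(\theta)=F(M)$. Then equality holds in (5.3) on almost every plane. Hence $\theta$ is invariant under the $q$-rotations in $\Pi$ for almost every $\Pi$, and for every $\Pi$ by continuity in $L^1$. These rotations generate $SO(q)$, so $\theta$ is a function of $q$. The equality condition on planes arbitrarily close to the origin shows that $\theta$ is the indicator function of a sublevel set of $q$. ∎

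*Proof of Proposition 3.2.* The function $\kappa^*$ is monotone and positively homogeneous. Every $A\ge0$ lies between two positive multiples of the projection onto its range. It is therefore enough to treat a projection $A$ of rank $n$.

Taking $M=A+L(\mathrm{Id}-A)$ and letting $L\to\infty$ gives
$$\kappa^*(A)\le n\Big/\!\int_0^\infty(1+s)^{-n/2}\,ds .$$
The right-hand side is zero for $n\le2$ and equals $n(n-2)/2$ for $n\ge3$.

Conversely, let $n\ge3$ and let $M_1$ be the compression of $M$ to the range of $A$. From $x\cdot M^{-1}x=\max_h(2h\cdot x-h\cdot Mh)$ we get $M^{-1}\ge M_1^{-1}\oplus0$. Convexity of $m\mapsto\log(1+s/m)$ then gives
$$\det(\mathrm{Id}+sM^{-1})\ge\big(1+ns/\operatorname{tr}M_1\big)^n .$$
Since $\operatorname{tr}M_1=\operatorname{tr}(AM)$, we conclude that $F(M)\le2\operatorname{tr}(AM)/(n(n-2))$. ∎

### 5.2. The necessary conditions

*Proof of Theorem 3.3 and of* (i)⇒(ii)⇒(iii) *in Theorem 3.4.* The implication (i)⇒(ii) follows from the continuity of $u\mapsto y[u]$. Suppose now that (3.2) holds with some $\gamma\ge0$ in an $L^1$-neighborhood of $\bar u$.

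*Step 1: the pointwise condition.* Fix $X_0=(t_0,x_0)\in Z$, a matrix $M>0$ and a number $L>0$. Set
$$D=(0,L)\times\mathcal E_M,\qquad B_r=\{(t_0+r^2t,\,x_0+rx):(t,x)\in D\},\qquad\tau_r=r^{(d+4)/2}.$$
Let $u_r=\hat u$ on $B_r$ and $u_r=\bar u$ elsewhere. The densities $m_r=\mathbf 1_{B_r}/\tau_r$ have energy $I(\mathbf 1_D)$ and mass $O(r^{d/2})$, so they tend weakly to zero.

Since $\sigma$ and its first derivatives vanish at $X_0$,
$$\tau_r^{-2}\int_QE(X,u_r)\to L\operatorname{tr}(A(X_0)M).$$
Since $\Gamma-G$ is negligible and $\hat f,\hat k$ are continuous,
$$\mathcal W(m_r)\to-\kappa(X_0)I(\mathbf 1_D),\qquad\int\hat fm_r\,S(\hat fm_r)\to\hat f(X_0)^2I(\mathbf 1_D).$$
By the energy identity and Lemma 2.1(iii), the last limit is also that of $\|\nabla S(\hat fm_r)\|_2^2$. Theorem 4.3 and (3.2) now give, at $X_0$,
$$(\kappa+\gamma\hat f^2)\,I(\mathbf 1_D)\le L\operatorname{tr}(AM).$$

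As $L\to\infty$,
$$\frac{I(\mathbf 1_D)}L=\int_0^L\Big(1-\frac sL\Big)\langle\mathbf 1_{\mathcal E_M},e^{s\Delta}\mathbf 1_{\mathcal E_M}\rangle\,ds\longrightarrow\mathcal N(\mathbf 1_{\mathcal E_M})=F(M),$$
where the limit is $+\infty$ if $d\le2$. Taking the infimum over $M$, we obtain
$$\kappa+\gamma\hat f^2\le\kappa^*(A)\quad\text{on }Z. \tag{5.5}$$

*Step 2: the quadratic form.* Let $\mu\in\mathcal M$. Let $v\in C_{\mathcal K}(\bar u)$ be bounded and such that $\bar u+\tau v\in\mathcal K$ for small $\tau>0$. Take $\tau_n$ and $B_n$ from Lemma 4.2. Set $u_n=\hat u$ on $B_n$ and $u_n=\bar u+\tau_nv$ elsewhere. Then
$$\int_QE(X,u_n)=\tfrac12\tau_n^2\int_Q\bar H_{uu}v^2+o(\tau_n^2).$$
Theorem 4.3, Lemma 4.1 and weak lower semicontinuity of the norm give
$$\mathcal Q(v,\mu)\ge2\gamma\|\nabla\xi\|_2^2 . \tag{5.6}$$
An arbitrary $v\in C_{\mathcal K}(\bar u)$ is the $L^2$ limit of its restrictions to the sets $\{|v|\le j,\ a\le\bar u+v/j\le b\}$. Hence (5.6) holds on $C_{\mathcal K}(\bar u)\times\mathcal M$. For $\gamma=0$, inequalities (5.5) and (5.6) prove Theorem 3.3.

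*Step 3: strictness.* Let $\gamma>0$. Then (5.5) gives $\kappa<\kappa^*(A)$ on $Z$. If $\mathcal Q(v,\mu)=0$, then $\xi=0$ by (5.6). Thus $\hat f\mu=\bar\varphi_uv$, and $\mu$ is a function in $L^2$. By (3.4) and (3.1),
$$0=\int_Q\bar H_{uu}v^2\ge2\alpha\|v\|_2^2 .$$
Hence $v=0$, and then $\mu=0$. ∎

### 5.3. The sufficient conditions

We first transfer (3.3) to a neighborhood of a tie point.

**Lemma 5.1.** *Let $X_0\in Z$ and $0<\lambda<\kappa^*(A(X_0))$. There is an open neighborhood $U\subset V$ of $X_0$ such that*
$$\lambda\,I(\theta)\le\int\sigma\theta\qquad\text{whenever }0\le\theta\le\mathbf 1_U . \tag{5.7}$$
*Moreover, $\mu(U)=0$ for every $\mu\in\mathcal M$.*

*Proof.* Necessarily $d\ge3$. Since $e^{s\Delta}$ is positive semidefinite, the Cauchy–Schwarz inequality gives
$$I(\theta)=\int_0^\infty\!\!\int_{\mathbb R}\langle\theta(t+s),e^{s\Delta}\theta(t)\rangle\,dt\,ds\le\int_{\mathbb R}\mathcal N(\theta(t))\,dt . \tag{5.8}$$

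Place the origin at $X_0$ and set $A_0=A(X_0)$. Write $x=(x',x'')\in\ker A_0\times\operatorname{range}A_0$. By the implicit function theorem, the equation $\nabla_{x''}\sigma=0$ defines a $C^1$ graph $x''=h(t,x')$ with $h(0)=0$ and $D_{x'}h(0)=0$. Set
$$\Psi_t(x)=(x',\,x''-h(t,x')).$$

Let $\eta>0$. On a small convex neighborhood $U$ of the origin, each $\Psi_t$ is injective, preserves volume and is $(1+\eta)$-Lipschitz. Taylor's formula in $x''$, together with $\sigma\ge0$ on the graph, gives
$$\sigma(t,x)\ge(1-\eta)\,\Psi_t(x)\cdot A_0\Psi_t(x)\quad\text{in }U .$$
The Lipschitz bound implies $\mathcal N(\theta(t))\le(1+\eta)^{d-2}\mathcal N(\theta(t)\circ\Psi_t^{-1})$. Applying (3.3) to $\theta(t)\circ\Psi_t^{-1}$ and using (5.8), we obtain
$$(1-\eta)(1+\eta)^{2-d}\,\kappa^*(A_0)\,I(\theta)\le\int\sigma\theta .$$
This proves (5.7) for small $\eta$.

Now let $\mu\in\mathcal M$ and $\chi\in C_c(U)$ with $0\le\chi\le1$. For the sets of Lemma 4.2, inequality (5.7) gives $I(\chi\mathbf 1_{B_n}/\tau_n)\to0$. By Lemma 2.1(i), $\int\chi\,d\mu=0$. ∎

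Inequality (5.7) is not homogeneous in $\theta$, so a partition of unity would lose its constant. We globalize it by averaging over sliding balls.

**Lemma 5.2.** *Suppose that $\kappa<\kappa^*(A)$ on $Z$. After shrinking $V$, there is a positive function $\beta\in C(V)$ with the following property. If $0\le\theta_n\le\mathbf 1_V$, $\tau_n>0$, and $m_n=\theta_n/\tau_n\to\mu\in\mathcal M$ weakly, then*
$$\tau_n^{-2}\int\sigma\theta_n+\mathcal W(m_n)\ge\mathcal W(\mu)+I(\beta m_n)-I(\beta\mu)+o(1). \tag{5.9}$$

*Proof.* Cover the compact set $Z\cap\{\kappa\ge0\}$ by finitely many Euclidean balls $B(X_i,r_i)$ with the following property: on $U_i=B(X_i,3r_i)$, Lemma 5.1 holds with a constant $\lambda_i>0$, and $\kappa<\lambda_i$.

Let $\chi_i$ be continuous, with values in $[0,1]$, equal to one on $B(X_i,r_i)$ and to zero outside $B(X_i,2r_i)$. Set $e=\max_i\lambda_i\chi_i$, with $e=0$ if the cover is empty. Then $e>\kappa$ on $Z$. For $0<\delta\le\min_ir_i$, every $X'\in\mathbb R^{1+d}$ and every $0\le\theta\le\mathbf 1_V$, inequality (5.7) gives
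$$e(X')\,I(\theta\mathbf 1_{B(X',\delta)})\le\int_{B(X',\delta)}\sigma\theta .$$
Integrating in $X'$, we get
$$\iint\omega(X,Y)\,G(X-Y)\,\theta(X)\theta(Y)\le\int\sigma\theta, \tag{5.10}$$
where
$$\omega(X,Y):=\frac1{|B(0,\delta)|}\int_{B(X,\delta)\cap B(Y,\delta)}e .$$

Set $w(X)=\omega(X,X)^{1/2}$ and fix $\delta$ so small that $w^2>\kappa$ on $Z$. Shrink $V$ so that this holds on $V$, and define $\beta=(w^2-\kappa)^{1/2}$.

The kernel $[\omega(X,Y)-w(X)w(Y)]\,G(X-Y)$ is negligible. Both this kernel and $w(X)$ vanish unless $X\in\bigcup_iU_i$, and that set is $\mu$-null by Lemma 5.1. Hence $w\mu=0$, and (5.10) with Lemma 2.1(iv) gives
$$\tau_n^{-2}\int\sigma\theta_n\ge I(wm_n)+o(1).$$
Add formula (4.1) for $m_n$ to this inequality. Lemma 2.1(iv) and formula (4.1) for $\mu$ then give (5.9). ∎

*Proof of* (iii)⇒(i) *in Theorem 3.4.* Fix $V$ and $\beta$ as in Lemma 5.2, and adjust $\alpha$ in (H2) accordingly. To each $u\in\mathcal K$ associate the set
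$$B=\{X\in V:\ \sigma+\alpha|u-\hat u|^2<\alpha|u-\bar u|^2\}$$
and the function $v$ equal to $u-\hat u$ on $B$ and to $u-\bar u$ elsewhere. By (H2),
$$E(\cdot,u)\ge\sigma\mathbf 1_B+\alpha v^2 . \tag{5.11}$$
Set $\tau(u)^2=\|v\|_2^2+I(\mathbf 1_B)$. Relations (4.4) and Lemma 2.1(ii) give $\|\nabla(y[u]-\bar y)\|_2\le C\tau(u)$ on $\mathcal K$.

Suppose that (i) fails. Then there are $u_n\in\mathcal K$, with associated $B_n$, $v_n$ and $\tau_n>0$, such that
$$\|\delta y_n\|_\infty\to0,\qquad J(u_n)-J(\bar u)\le\tau_n^2/n . \tag{5.12}$$

*Step 1: $\tau_n\to0$.* The sequence $\tau_n$ is bounded, and (4.5) gives $J(u_n)-J(\bar u)=\int E(\cdot,u_n)+o(1)$. By (5.11) and (5.12), $v_n\to0$ in $L^2$.

By the equation in (4.4), the bounded functions $f(\cdot,u_n)$ tend to zero in distributions, and hence weakly in $L^2$. Therefore $\hat f\mathbf 1_{B_n}\rightharpoonup0$. Testing with $\mathbf 1_V/\hat f$ gives $|B_n|\to0$. Since $I(\mathbf 1_{B_n})\le C|B_n|$, we conclude that $\tau_n\to0$.

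*Step 2: the limit direction is critical.* Along a subsequence, $v_n/\tau_n\rightharpoonup v$ in $L^2$ and $m_n=\mathbf 1_{B_n}/\tau_n\to\mu$ weakly. Since $|\mathcal W(m_n)|\le CI(m_n)\le C$, relations (4.2) and (5.12) give
$$\int_QE(\cdot,u_n)\le C\tau_n^2 .$$
In particular, $\int\sigma m_n\to0$, so $\mu\in\mathcal M$.

Set $E_n=E(\cdot,u_n)-\sigma\mathbf 1_{B_n}\ge\alpha v_n^2$ and $D_n=\{|v_n|\le\sqrt{\tau_n}\}\setminus B_n$. Then $|Q\setminus D_n|\to0$, so $\mathbf 1_{D_n}v_n/\tau_n\rightharpoonup v$. Consequently $v$ satisfies the sign conditions of the critical cone. On $D_n$ we have
$$E_n=\bar H_uv_n+\tfrac12\bar H_{uu}v_n^2+O(\sqrt{\tau_n}\,v_n^2),\qquad\bar H_uv_n\ge0 .$$
Hence $\int_{D_n}|\bar H_uv_n|=O(\tau_n^2)$, which gives $\bar H_uv=0$. Thus $v\in C_{\mathcal K}(\bar u)$.

Restrict the integral of $E_n\ge0$ to $D_n\cap\{\bar H_u=0\}$. By (3.1) and weak lower semicontinuity,
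$$\liminf_{n\to\infty}\ \tau_n^{-2}\int_QE_n\ge\tfrac12\int_Q\bar H_{uu}v^2 . \tag{5.13}$$

*Step 3: the contradiction.* Combining (4.2), (5.9) and (5.12), we obtain
$$\tau_n^{-2}\int_QE_n+\mathcal W(\mu)+\mathcal R(v,\mu)+I(\beta m_n)-I(\beta\mu)\le o(1). \tag{5.14}$$
Since $\liminf I(\beta m_n)\ge I(\beta\mu)$, inequalities (5.13) and (5.14) imply $\mathcal Q(v,\mu)\le0$. By (iii), $(v,\mu)=0$. Then (5.14) yields
$$\alpha\,\|v_n/\tau_n\|_2^2+\big(\min_V\beta^2\big)\,I(m_n)\le o(1).$$
This contradicts $\|v_n/\tau_n\|_2^2+I(m_n)=1$. ∎

### 5.4. The corollaries

*Proof of Corollary 3.5.* By Lemma 2.1(i), applied to $\mu_r$, measures in $\mathcal M$ have no atoms. Hence $\mathcal M=\{0\}$ if $Z$ is finite. If $\operatorname{rank}A\ge3$ on $Z$, the same conclusion follows from Proposition 3.2 and Lemma 5.1.

The argument of Step 2 in section 5.2, with $B_n=\emptyset$, uses only uniformly small perturbations. It gives $\mathcal Q(v,0)\ge2c_0\|v\|_2^2$ on $C_{\mathcal K}(\bar u)$. The assertions now follow from Theorems 3.4 and 3.3. ∎

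*Proof of Corollary 3.6.* Consider the cost
$$J_1(u)=J(u)+\int_Q(u-a)(b-u).$$
It has the same $\bar p$, $\sigma$, $\hat f$, $\hat k$ and $\mathcal Q(0,\cdot)$ as $J$. With $\vartheta=|u-\bar u|/(b-a)$, its function $E$ is
$$E_1=\vartheta\,E(\cdot,\hat u)+(b-a)^2\vartheta(1-\vartheta).$$

Shrink $V$ so that $4\sigma\le(b-a)^2$ on $V$. On this set, $E_1\ge|u-\bar u|^2$ if $\vartheta\le\frac12$, and $E_1\ge\sigma+\frac12|u-\hat u|^2$ if $\vartheta\ge\frac12$. Outside $V$, $E_1$ is at least a positive multiple of $\vartheta$. Thus $J_1$ satisfies (H1)–(H2). Its critical cone is $\{0\}$, because $\partial_uE_1\ne0$ at $\bar u$.

It remains to show that, for $\gamma\ge0$ and either type of open neighborhood, (3.2) holds for $J$ if and only if it holds for $J_1$. One direction follows from $J_1\ge J$ and $J_1(\bar u)=J(\bar u)$.

For the other, note that $J_1=J$ on controls with values in $\{a,b\}$. Every $u\in\mathcal K$ is a weak-$*$ limit of such controls $u_j$. Since the problem is affine in the control, $y[u_j]\to y[u]$ uniformly and $J(u_j)\to J(u)$. Since $\bar u\in\{a,b\}$, we also have $\|u_j-\bar u\|_1\to\|u-\bar u\|_1$. The right-hand side of (3.2) is lower semicontinuous along this sequence, so the inequality passes to $u$. ∎
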